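# The Cost of Pooling the Behavior Policy in the Episodic Model-based Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

The model-based bootstrap of Su, Banerjee and Klabjan regenerates episodes of length $T$ from an estimated transition kernel on $S$ states and one stationary policy, obtained by pooling all logged actions. We ask how often the regenerated episodes visit each state, relative to the data. This ratio determines the error in the bootstrap variance, and it need not equal one. Hence the fixed-length procedure can be inconsistent under nonstationary behavior policies, contrary to its stated guarantee.

We determine the extremes of the ratio, up to universal constants, for all $T\ge S\ge3$. For long episodes and arbitrary policies, its infimum is about $1/(e\,S!)$ and its supremum is infinite. If the policy changes only between episodes, as in a replay buffer, the supremum is of order $\binom{S}{\lfloor S/2\rfloor}$. Neither bound deteriorates with the horizon, and no such bounds exist when $T<S$. We also show that the smallest possible overlap of the two occupation measures is of order $1/\min\{S,\sqrt T\}$.

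## 1 Introduction

A model-based bootstrap is calibrated only if its simulated data are as informative as the real data. In a controlled Markov chain (CMC), the information about a row of the transition kernel is proportional to the number of visits to that row. The simulation must therefore reproduce the visit frequencies. In offline reinforcement learning (RL), these frequencies come from an unknown behavior policy, for which the bootstrap needs a substitute.

Let $\mathcal S$ be a state space of size $S\ge2$, let $\mathcal A$ be a finite action space, and let $M^{(a)}_{s,y}$ be the transition kernel. The dataset $\mathcal D_n$ consists of $K$ episodes $(X_0^{(k)},A_0^{(k)},\dots,X_T^{(k)})$. The length $T\ge2$ is fixed, $K\to\infty$, and $n=KT$. From the counts of triples, pairs and states at times $t<T$, we form
$$\hat M^{(a)}_{s,y}=N^{(a)}_{s,y}/N_s^{(a)},\qquad \hat\pi_b(a\mid s)=N_s^{(a)}/N_s .$$

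**Pooled Bootstrap:** Su, Banerjee and Klabjan (2026) copy the $K$ observed start states, simulate $T$ steps from each under $(\hat M,\hat\pi_b)$, and compute $\hat M^*$ from the new counts. Substituting $\hat M^*$ into the Bellman equations gives confidence intervals (CIs) for offline policy evaluation (OPE) and optimal policy recovery (OPR). We call this the *pooled bootstrap*, since $\hat\pi_b$ merges all time steps and all episodes.

Pooling preserves occupation measures in the discounted setting, but not at a fixed horizon. We study the *distortion* $R_s$, the limiting ratio of bootstrap visits to observed visits at state $s$. Our contributions are as follows.

- **The limit of the pooled bootstrap.** The bootstrap covariance of the rows at $s$ is the true covariance divided by $R_s$. Coverage can be arbitrarily close to zero with two states and $T=2$. (See Sections 3.2 and 3.4.)
- **A factorial lower bound.** For every history-dependent policy and every $T\ge S$, the distortion is bounded below in terms of $S$ alone. We find the optimal bound within a factor that is at most $2$ and tends to $1$ as $S\to\infty$. (See Theorem 1.)
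- **A central binomial upper bound.** For replay buffers, we find the largest distortion within a universal constant. (See Theorem 2.)
- **Distortion of most of the mass.** The observed and bootstrap occupation measures can be nearly singular. We find the order of their smallest overlap. (See Theorem 3.)

Section 2 discusses earlier work and Section 3 states the results. Section 4 gives numerical values, and Section 5 concludes. The appendices contain the complete proofs.

## 2 Related Work

Simulation from an estimated finite Markov chain goes back to Kulperger and Prakasa Rao (1989). For OPE, Hao et al. (2021) resample whole i.i.d. episodes. Wang et al. (2026) estimate a separate kernel and behavior policy at each time step. Neither method pools the policy over time.

The closest work is Su, Banerjee and Klabjan (2026). Their Proposition 1 asserts that the pooled bootstrap is consistent for nonstationary and history-dependent policies. Its proof joins the episodes by a dummy reset action and applies their single-chain theorem. That argument concerns a different scheme, in which resets are drawn from the pooled policy and episodes have random lengths. We show that the conclusion fails for the fixed-length algorithm they specify. This does not affect their single-chain theorem, or their experiments, which use one stationary policy.

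A time-dependent Markov policy can reproduce the marginals of any policy (Derman and Strauch, 1966). The pooled stationary policy reproduces discounted occupation measures (Altman, 1999; Laroche and Tachet des Combes, 2023). At a fixed horizon, Li, Wang and Yang (2021) show that, for each target pair, *some* stationary policy attains an $\exp(-O(S\log S))$ share of the visits of any given policy. Zhang, Ji and Du (2022) develop such approximations into a polynomial-time learning algorithm. In those results the stationary policy is chosen to suit the target. Here it is dictated by the data and must serve all states at once.

Our proofs adapt several known ideas. Lemma 3 is a discrete version of the fact that the Erlang law is the least variable phase-type law (Aldous and Shepp, 1987; O'Cinneide, 1991). Lemma 4 is a discrete version, for sets of states, of the steepest increase property of phase-type laws (Yao, 2002). We prove these lemmas by loop erasure and by summing over an intermediate time. Norris, Peres and Zhai (2017) use both devices to bound hitting probabilities.

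**Open problems.** To our knowledge, two questions have not been considered. **(i)** Can pooling change the visit frequencies by an arbitrary factor, or is the change bounded independently of the horizon and the dynamics? **(ii)** Where bounds exist, what are the best ones?

## 3 Main Theoretical Results

### 3.1 Assumptions

Start states and actions may depend on the entire past, including earlier episodes. Given the past, each transition within an episode is drawn from $M$. We require only that the empirical frequencies settle.

**Assumption 1 (Stable Frequencies).** For $t<T$, the fraction of episodes with $(X_t,A_t)=(s,a)$ converges almost surely to a constant $q_t(s,a)$. Moreover, $p_s^{(a)}:=T^{-1}\sum_{t<T}q_t(s,a)>0$ for all $(s,a)$.

An *experiment* is a data-generating process that satisfies Assumption 1. Some statements use a further restriction.

**Assumption 2 (Replay Buffer).** Each episode follows a single stationary Markov policy. That policy and the start state may be chosen jointly, at random, and in light of earlier episodes.

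Put $p_s=\sum_ap_s^{(a)}$ and $\mu(s)=\sum_aq_0(s,a)$. The limiting pooled policy and its state kernel are
$$\bar\pi(a\mid s)=p_s^{(a)}/p_s,\qquad P(s,y)=\sum_a\bar\pi(a\mid s)M^{(a)}_{s,y}.$$

**Definition 1 (Distortion).** The bootstrap occupation measure and the distortion are
$$\bar p_s=\frac1T\sum_{t<T}\mu P^t(s),\qquad \bar p_s^{(a)}=\bar p_s\,\bar\pi(a\mid s),\qquad R_s=\bar p_s/p_s .$$

Infima and suprema below range over experiments with the given $S$ and $T$ and any finite action space.

### 3.2 Bootstrap Distributional Limit

Let $\Lambda(p)$ be block diagonal, with $(s,a)$ block $(\operatorname{diag}(m)-mm^\top)/p_s^{(a)}$, where $m=M^{(a)}_{s,\cdot}$.

**Proposition 1.** Under Assumption 1, $\sqrt n\,\mathrm{vec}(\hat M-M)\xrightarrow{d}\mathcal N(0,\Lambda(p))$. Almost surely, conditional on $\mathcal D_n$,
$$\sqrt n\,\mathrm{vec}(\hat M^*-\hat M)\xrightarrow{d}\mathcal N(0,\Lambda(\bar p)).$$
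If the bootstrap instead draws actions at time $t$ from the empirical policy of time step $t$, its conditional limit is $\mathcal N(0,\Lambda(p))$.

Thus the pooled bootstrap is consistent for $M$ exactly when $R_s=1$ at every state that has a nondeterministic row. This holds when all episodes share one stationary policy. The repair in the last sentence of the proposition is the Derman–Strauch construction.

### 3.3 Sharp Bounds on the Distortion

We first ask how badly the bootstrap can undersample a state. Define
$$c_{S,T}=\frac{T-1}{T}\,\mathbb E\Big(\mathrm{Bin}\big(T,\tfrac1{T-1}\big)-S+1\Big)_+,\qquad b_{S,T}=\frac{\binom TS}{T(T-1)^{S-1}} .$$
For $T\ge S$, the first nonzero term of the expectation gives $c_{S,T}\ge b_{S,T}/e\ge S^{-S}/e$. As $T\to\infty$,
$$b_{S,T}\to\frac1{S!},\qquad c_{S,T}\to\mathbb E(\mathrm{Poi}(1)-S+1)_+=\frac{1+O(1/S)}{e\,S!}.$$

**Theorem 1 (Smallest Distortion).** If $T\ge S$, then
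$$\max\Big\{\frac12,\;1-\frac{3\log S+5}{S}\Big\}\,c_{S,T}\;\le\;\inf\,\min_sR_s\;\le\;c_{S,T}.$$
For all $S,T\ge2$, the infimum over replay buffers is at most $b_{S,T}$. In particular, it is zero when $T<S$.

*Proof sketch.* We reverse the pooled flow of transitions, which bounds $R_s$ below by the probability that an auxiliary chain is absorbed within $T$ steps. An episode cannot stay in any set for more than $T$ steps, and this bounds the gaps between consecutive mean hitting times of that chain. A comparison with the negative binomial law converts these means into a lower tail bound. The full proof is in Appendix C.1. ∎

We next consider oversampling, which causes undercoverage. For $T\ge S\ge3$ and $h=\lfloor S/2\rfloor$, define
$$C_{S,T}=\binom Sh\binom{T-1}{h}\Big/\binom{T-S+h}{h}.$$
This quantity is less than $4^S$ at $T=S$ and decreases to $\binom Sh$ as $T\to\infty$.

**Theorem 2 (Largest Distortion).** Over all experiments, $\sup\max_sR_s=\infty$ for all $S,T\ge2$. Over replay buffers, the supremum is infinite if $T<S$. If $T\ge S\ge3$, then over replay buffers
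$$C_{S,T}\le\sup\,\max_sR_s\le\kappa\,C_{S,T},$$
where $\kappa$ is a universal constant.

*Proof sketch.* Rank the states by the ratio of terminal to nonterminal visits. In a replay buffer, the $i$th smallest ratio is at most $i/(T+1-i)$. The observed occupation measure dominates that of the pooled chain killed with these odds. We lower the killing to a constant, one state at a time, and track the generating function of the path length. The full proof is in Appendix C.2. ∎

The extremal examples for these two theorems involve rare states. The next theorem shows that pooling can also move almost all of the mass.

**Theorem 3 (Smallest Overlap).** For all $S,T\ge2$, with $L=\min\{S,\sqrt T\}$,
$$\frac1{24L}\le\inf\sum_s\min\{p_s,\bar p_s\}\le\frac6L .$$

In the extremal example, each episode walks out along a line, waits, and walks back. Pooling turns this into a simple random walk, which rarely reaches the far end.

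### 3.4 Applications to OPE and OPR

Let $\psi(M)$ be a coordinate of a discounted value function $V_\pi$ or $Q_\pi$. We also allow $V_\star$ and $Q_\star$ when the optimal action is unique at each state. Write
$$\sigma^2=\nabla\psi^\top\Lambda(p)\nabla\psi=\sum_s\sigma_s^2,$$
where $\sigma_s^2$ collects the blocks of state $s$.

**Proposition 2 (Limiting Coverage).** Suppose that Assumption 1 holds and $\sigma>0$. The percentile and pivot CIs of nominal level $1-\alpha$, formed from exact quantiles of the pooled bootstrap, have limiting coverage
$$2\Phi\big(z_{1-\alpha/2}\,\bar\sigma/\sigma\big)-1,\qquad\text{where }\ \bar\sigma^2=\sum_s\sigma_s^2/R_s .$$
The infimum and supremum of $\sigma^2/\bar\sigma^2$ over experiments and OPE targets equal those of $R_s$. The same holds within the class of replay buffers.

For long episodes, the intervals can therefore be too wide by a factor of about $\sqrt{e\,S!}$. For replay buffers they can be too narrow by a factor of order $2^{S/2}S^{-1/4}$, and no more. For general policies there is no positive lower bound on coverage.

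## 4 Numerical Examples

The values below are limits computed from Proposition 2 and the constructions in the appendices. They are not simulation results. The nominal level is $95\%$.

Take $S=T=2$. Let the state sequence be $(1,2,2)$ with probability $\varepsilon$ and $(1,1,2)$ otherwise. Then $P(1,2)=1/(2-\varepsilon)$ and $R_2=1/(\varepsilon(2-\varepsilon))$. With the vanishing transition noise of Lemma 1 at state $2$, the coverage for the value of staying at that state is $0.91$, $0.61$ and $0.22$ for $\varepsilon=0.5$, $0.1$ and $0.01$.

The table uses the dimensions of the RiverSwim study of Su, Banerjee and Klabjan (2026). Each entry is approached by a family of six-state replay buffers, with dynamics different from RiverSwim.

| $T$ | $C_{6,T}$ | Coverage at $R_s=C_{6,T}$ | Width inflation at $R_s=b_{6,T}$ |
|---|---|---|---|
| 10 | 48.0 | 0.22 | 53.0 |
| 50 | 22.7 | 0.32 | 29.8 |
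| 100 | 21.3 | 0.33 | 28.2 |

## 5 Conclusion

Pooling a changing behavior policy distorts the variance of the fixed-length bootstrap, and long episodes do not remove the distortion. Once $T\ge S$, the number of states alone limits the undersampling and, for replay buffers, the oversampling. Indexing the empirical policy by time restores consistency.

Several questions remain. First, we do not know whether the infimum in Theorem 1 equals $c_{S,T}$ exactly, and we have not optimized $\kappa$. Second, our examples use $S$ actions, and some couple the policy to the start state, so the constants could improve in narrower classes. Third, the coverage statements are limits as $K\to\infty$ for a fixed experiment.

## Appendix A. Reduction to Random Paths

Assumption 1 and the strong law for bounded martingale differences give
$$K^{-1}\#\{k:(X^{(k)}_t,A^{(k)}_t,X^{(k)}_{t+1})=(s,a,y)\}\to q_t(s,a)M^{(a)}_{s,y}\quad\text{a.s.}\tag{A.1}$$
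Summed over $a$, these limits have consistent marginals. They are therefore the laws of the consecutive pairs of some random path $(X_0,\dots,X_T)$.

For any random path, let $\mu$ and $\rho$ be the laws of $X_0$ and $X_T$, and put
$$\nu(x)=\sum_{t<T}\mathbb P(X_t=x),\qquad F(x,y)=\sum_{t<T}\mathbb P(X_t=x,X_{t+1}=y).$$
When $\nu>0$, put $P(x,y)=F(x,y)/\nu(x)$ and $\bar\nu=\sum_{t<T}\mu P^t$. Counting arrivals gives
$$\nu+\rho=\mu+\nu P.\tag{A.2}$$
For the path obtained from (A.1), we have $\nu=Tp$, $\bar\nu=T\bar p$ and $R=\bar\nu/\nu$. Conversely, every random path is a limit of experiments.

**Lemma 1 (Realization).** Fix a random path with $\nu>0$ and a state $z$. There are experiments with i.i.d. episodes, indexed by $\delta\in(0,1)$, such that $(Tp,T\bar p)\to(\nu,\bar\nu)$ as $\delta\to0$. Their transitions are deterministic outside $z$, and they satisfy the hypotheses of Proposition 1 of Su, Banerjee and Klabjan (2026). If the path law is a mixture of homogeneous Markov chains, they can be taken to satisfy Assumption 2.

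*Proof.* Let $\mathcal A=\mathcal S$. Action $a$ leads to state $a$, except that from $z$ the next state is replaced by a uniform draw with probability $\delta$.

In each episode, draw a path $\omega$, start at $\omega_0$, and play $A_t=\omega_{t+1}$. For a mixture of chains, draw the chain and its start state instead, and use its kernel as the policy. In both cases, independently replace the start state and each action by a uniform draw with probability $\delta$. The convergence follows by continuity.

Consider the concatenated chain of the cited paper. Its reset kernel is positive, and it has a self-loop. Each episode independently contains any given pair, including a reset pair, with positive probability. Hence expected return times are bounded and the occupation measure is positive. The mixing coefficients vanish across episodes, so their sums are at most $T+1$. ∎

## Appendix B. Auxiliary Lemmas

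### B.1 The Reversed Chain

Define $F^-$ as $F$, but with the sum restricted to $t<T-1$. Let $P^-(x,y)=F^-(x,y)/\nu(x)$, so that $P^-\le P$.

Since $\mu(y)+\sum_xF^-(x,y)=\nu(y)$, we can define a Markov chain $Y$ as follows. From $y$ it moves to $x$ with probability $F^-(x,y)/\nu(y)$, and to a cemetery $\partial$ with probability $\mu(y)/\nu(y)$. Let $\zeta$ be the hitting time of $\partial$. Reading a path backward shows that $\partial$ is accessible from every state, so $\zeta$ has finite mean.

**Lemma 2.** We have $\nu(z)\,\mathbb P_z(\zeta=t+1)=\mu(P^-)^t(z)$. Consequently, $\bar\nu(z)\ge\nu(z)\,\mathbb P_z(\zeta\le T)$.

*Proof.* For a sequence $x_0,\dots,x_t=z$,
$$\nu(z)\,\frac{\mu(x_0)}{\nu(x_0)}\prod_{i=1}^t\frac{F^-(x_{i-1},x_i)}{\nu(x_i)}=\mu(x_0)\prod_{i=1}^tP^-(x_{i-1},x_i).$$
Sum over all such sequences. ∎

### B.2 Comparison with the Negative Binomial Law

**Lemma 3.** Suppose that a Markov chain starts in a set $D$ of $d$ states and leaves it almost surely. Let $\tau$ be the exit time minus a $\{0,1\}$-valued function of the exit point. Let $\Gamma$ be the time of the $d$th success in Bernoulli$(\theta)$ trials, where $0<\theta\le1$. If $\mathbb E\tau\le d/\theta$, then for every $m$,
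$$\mathbb E(m-\tau)_+\ge\mathbb E(m-\Gamma)_+.$$

*Proof.* Put $\varphi(x)=(m-x)_+$. Let $E_1,\dots,E_d$ be independent standard exponentials, and let $W$ be their average. A geometric variable on $\{0,1,\dots\}$ with mean $a$ has the law of $\mathrm{Poi}(aE_1)$. The map $x\mapsto\mathbb E\varphi(j+\mathrm{Poi}(x))$ is nonincreasing and convex, since its derivatives are expected finite differences of $\varphi$.

**Step 1 (Loop erasure).** Let $\eta_1$ be the start state. Let $\eta_{i+1}$ be the state that follows the last visit to $\eta_i$ before the exit, and stop when $\eta_{k+1}\notin D$. Then $k\le d$.

A path with a given $\eta$ consists of the steps of $\eta$ and, for each $i\le k$, an arbitrary loop at $\eta_i$ within $D\setminus\{\eta_1,\dots,\eta_{i-1}\}$. Its probability factors accordingly. Given $\eta$, we therefore have $\tau=j+\sum_{i\le k}\ell_i$, where $j\in\{k-1,k\}$ is fixed and the loop lengths $\ell_i$ are independent. Each $\ell_i$ is a geometric sum of i.i.d. excursion lengths. Hence, given $E_i$, it has the form $\sum_{r\ge1}r\,\mathrm{Poi}(\alpha_{ir}E_i)$ with independent terms.

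**Step 2 (Equalizing the loops).** A $\mathrm{Poi}(rx)$ variable is a sum of $r$ independent copies of $\mathrm{Poi}(x)$. By Jensen's inequality, it is smaller than $r\,\mathrm{Poi}(x)$ in convex order. Put $a_i=\mathbb E[\ell_i\mid\eta]$, with $a_i=0$ for $i>k$, and put $a=\sum_ia_i$. Then
$$\mathbb E[\varphi(\tau)\mid\eta]\ge\mathbb E\varphi\Big(j+\mathrm{Poi}\Big(\sum_{i\le d}a_iE_i\Big)\Big)\ge\mathbb E\varphi(j+\mathrm{Poi}(aW)).\tag{B.1}$$
The last inequality follows by averaging over permutations of $(a_i)$ and applying Jensen's inequality.

**Step 3 (Equalizing the deterministic part).** Define
$$\Psi(x)=\begin{cases}\varphi(x),&x\le d,\\ \mathbb E\varphi(d+\mathrm{Poi}((x-d)W)),&x\ge d.\end{cases}$$
Both pieces are convex and nonincreasing. The second dominates $\varphi$ and agrees with it at $d$, so $\Psi$ is convex.

We claim that the right side of (B.1) is at least $\Psi(j+a)$. If $j+a\le d$, this is Jensen's inequality. Otherwise, split $\mathrm{Poi}(aW)=Z+Z'$ into conditionally independent Poisson variables with means $(j+a-d)W$ and $(d-j)W$. With $\varphi'$ the right derivative,
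$$\varphi(j+Z+Z')\ge\varphi(d+Z)+\varphi'(d+Z)\,(Z'-d+j).$$
The last term has expectation $(d-j)\,\mathrm{Cov}(\mathbb E[\varphi'(d+Z)\mid W],W)$. This is nonnegative, because both arguments are nondecreasing functions of $W$. The claim follows.

Finally, $j+a=\mathbb E[\tau\mid\eta]$. Averaging over $\eta$ gives
$$\mathbb E\varphi(\tau)\ge\Psi(\mathbb E\tau)\ge\Psi(d/\theta)=\mathbb E\varphi(\Gamma).\qquad∎$$

### B.3 Growth of Occupation Probabilities

**Lemma 4.** Let $\xi$ be a homogeneous Markov chain on $S$ states, possibly killed. Let $B$ be a nonempty set of states and $f(t)=\mathbb P(\xi_t\in B)$. Then
$$(t+1)f(t)\le(S-|B|+1)\sum_{r\le t}f(r).$$

*Proof.* We have $(t+1)f(t)=\sum_x\sum_{r\le t}\mathbb P(\xi_r=x,\ \xi_t\in B)$. The states $x\in B$ together contribute at most $\sum_{r\le t}f(r)$.

Fix $x\notin B$. Let $a(r)$ be the probability that the first visit to $x$ occurs at time $r$. Put $u(r)=\mathbb P_x(\xi_r=x)$ and $b(r)=\mathbb P_x(\xi_r\in B)$. The contribution of $x$ is the convolution $(a*u*b)(t)$. Since $a*b\le f$ and $u\le1$, this is also at most $\sum_{r\le t}f(r)$. ∎

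## Appendix C. Proofs of Theorems

By Appendix A, it suffices to work with random paths. Weights in the examples are normalized to sum to one.

### C.1 Proof of Theorem 1

Put $d=S-1$ and $\theta=1/(T-1)$, and let $\Gamma$ be as in Lemma 3. In Steps 1–4, assume $T\ge S$. Fix $z$ and put $U(m)=\mathbb P_z(\zeta\le m)$. By Lemma 2, $R_z\ge U(T)$.

**Step 1 (A state close to absorption).** Let $H(y)=\mathbb E_y\zeta$, and let $x_*$ minimize $H$ over $\mathcal S$. Summing the equations
$$\nu(y)H(y)=\nu(y)+\sum_xF^-(x,y)H(x)$$
over $y$ gives $\mathbb EH(X_{T-1})=T$. Thus $H(x_*)\le T$.

For an integer $m\ge0$, the Markov property and the minimality of $x_*$ give
$$H(x_*)\ge\mathbb E_{x_*}\min\{\zeta,m\}+H(x_*)\,\mathbb P_{x_*}(\zeta>m).$$
Hence $T\,\mathbb P_{x_*}(\zeta\le m)\ge m-\mathbb E_{x_*}(m-\zeta)_+$. Define $\chi_m(j)=T\,\mathbf 1\{j\le m\}+(m-j)_+$. We have shown that
$$\mathbb E_{x_*}\chi_m(\zeta)\ge m_+\quad\text{for every integer }m.\tag{C.1}$$

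**Step 2 (Gaps between mean hitting times).** Let $\tau$ be the time at which $Y$ first hits $\{x_*,\partial\}$, reduced by one if the point hit is $\partial$. Put $g(y)=\mathbb E_y\tau\ge0$. Then $g(x_*)=0$, and for $y\ne x_*$,
$$\nu(y)g(y)=\sum_xF^-(x,y)(1+g(x)).$$
Let $a<b$ be consecutive values of $g$, and sum these equations over $B=\{g\ge b\}$. With the convention $g(X_{-1})=-1$, the result is
$$\mathbb E\sum_{t<T}\mathbf 1\{X_t\in B\}\big(g(X_t)-g(X_{t-1})-1\big)=0 .$$

Split the sum into maximal runs of times spent in $B$. Each run telescopes. A run that starts after time $0$ contributes at least $b-a-(T-1)$. A run that starts at time $0$ contributes at least $b+1-T$, which is no smaller. Runs occur with positive probability, so $b-a\le T-1$.

There are at most $d$ gaps, and therefore $g\le d/\theta$.

**Step 3 (The factor one half).** If $Y$ hits $x_*$ before $\partial$, apply (C.1) at time $\tau$, with $m-\tau$ in place of $m$. Otherwise $\zeta=\tau+1$, and $\chi_m(\tau+1)\ge(m-\tau)_+$. Together these give $\mathbb E_z\chi_m(\zeta)\ge\mathbb E_z(m-\tau)_+$.

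By Step 2, Lemma 3 applies with $D=\mathcal S\setminus\{x_*\}$. If $z=x_*$, its conclusion is trivial. Hence
$$T\,U(m)+\sum_{r=0}^{m-1}U(r)\ge w(m):=\mathbb E(m-\Gamma)_+=\theta^{-1}\,\mathbb E(\mathrm{Bin}(m,\theta)-d)_+ .\tag{C.2}$$
The last identity counts the successes after the $d$th one. At $m=T$, the left side is at most $2T\,U(T)$ and the right side equals $Tc_{S,T}$. Thus $R_z\ge c_{S,T}/2$.

**Step 4 (The asymptotic constant).** Put $\Delta=\lceil T\log S/S\rceil$, $m=T+\Delta$ and $G=\binom mS/\binom TS$. Then
$$G\ge(1+\log S/S)^S\ge S/2.$$
Apply Lemma 4 to $P^-$ with $B=\{z\}$. By Lemma 2, it gives $r\,(U(r)-U(r-1))\le S\,U(r)$. Hence $U(r)/\binom rS$ is nonincreasing for $r\ge S$, and $U(m)\le G\,U(T)$.

For $S\le j\le T$ we have $\binom mj\ge G\binom Tj$. Comparing the binomial sums term by term gives $w(m)\ge G(1-\theta)^\Delta w(T)$. Substituting both bounds into (C.2),
$$U(T)\,(TG+T+\Delta G)\ge G(1-\theta)^\Delta\,Tc_{S,T}.$$
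Since $\theta\le2/T$ and $\Delta/T\le(\log S+1)/S$,
$$\frac{U(T)}{c_{S,T}}\ge1-\theta\Delta-\frac1G-\frac\Delta T\ge1-\frac{3\log S+5}{S}.$$

**Step 5 (Extremal examples).** Give weight $1$ to the constant path at state $1$. For $2\le i\le S$, give weight $\varepsilon^{i-1}$ to the path $(i-1,i,\dots,i,1)$. As $\varepsilon\to0$, we have $\mu(1)\to1$, $P(1,1)\to1$ and $P(1,2)\sim\varepsilon/T$. For $i\ge2$,
$$\mu(i)=O(\varepsilon^i),\quad\nu(i)\sim\varepsilon^{i-1}/\theta,\quad P(i,i)\to1-\theta,\quad P(i,i+1)\sim\theta\varepsilon\ \ (i<S).$$

The pooled chain climbs one state at a time. Only nondecreasing paths from state $1$ therefore contribute to $\mu P^t(S)$ at order $\varepsilon^d$. Summing over their holding times at states $2,\dots,S$ gives
$$\frac{\mu P^t(S)}{\nu(S)}\to\frac1T\sum_{j_2+\dots+j_S\le t-d}\theta^d(1-\theta)^{j_2+\dots+j_S}=\frac{\mathbb P(\Gamma\le t)}T .$$
The sum over $t<T$ is $w(T)/T=c_{S,T}$.

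For replay buffers, use the paths $(i-1,i,\dots,i)$ instead. Each is a homogeneous Markov chain. The only change is that $P(i,i)\to1$. For all $S,T\ge2$, we get
$$R_S\to T^{-1}\theta^d\sum_{t<T}\binom td=b_{S,T}.\qquad∎$$

### C.2 Proof of Theorem 2

In Steps 1–4, assume $T\ge S\ge3$. Steps 1–3 prove the upper bound under Assumption 2.

**Step 1 (Terminal frequencies).** Apply Lemma 4 at $t=T$ to each episode, conditional on the past and on its start state and policy. The strong law for bounded martingale differences passes the inequality to the limit:
$$(T+1)\rho(B)\le(S-|B|+1)\big(\nu(B)+\rho(B)\big).$$
Label the states so that $\rho(i)/\nu(i)$ is nondecreasing, and take $B=\{i,\dots,S\}$. Then
$$\frac{\rho(i)}{\nu(i)}\le\frac{\rho(B)}{\nu(B)}\le v_i:=\frac{i}{T+1-i}.$$

Put $\lambda=v_{h+1}$ and $\theta=\lambda/(1+\lambda)=(h+1)/(T+1)\le2/3$. Also put
$$\Pi=\prod_{i=S-h+1}^Sv_i=\binom Sh\Big/\binom{T-S+h}h .$$
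Since $S-h\in\{h,h+1\}$, we have $\prod_{i>h+1}(v_i/\lambda)=\Pi\lambda^{-h}$.

**Step 2 (Lowering the killing).** Fix $z$. For a vector $u$ with entries at least $\lambda$, define the power series
$$Z_u(w)=\sum_{t\ge0}\ \sum_{x_0,\dots,x_t=z}\mu(x_0)\prod_{j=1}^tP(x_{j-1},x_j)\prod_{j=0}^t\frac{w}{1+u_{x_j}} .$$
Let $u^0_i=\max\{v_i,\lambda\}$. By (A.2), $(1+u_y^0)\nu(y)\ge\mu(y)+\nu P(y)$. Iterating this inequality gives $Z_{u^0}(1)\le\nu(z)$.

Decomposing paths at their visits to a state $i$ gives
$$Z_u(w)=\alpha(w)+\frac{\beta(w)}{1+u_i-r(w)}.$$
Here $\alpha,\beta,r$ have nonnegative coefficients and do not depend on $u_i$. The series $r(w)/(1+u_i)$ enumerates first-return loops at $i$.

Let $u'$ be obtained by lowering $u_i$ from $v_i$ to $\lambda$. Under $u'$, the loops at $i$ of length $t$ have total weight at most $(1+\lambda)^{-t}$. Writing $\preceq$ for coefficientwise order, this says that $(1+\lambda-r(w))^{-1}\preceq(1+\lambda-w)^{-1}$. Therefore
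$$Z_{u'}=Z_u+\frac{\beta}{1+v_i-r}\cdot\frac{v_i-\lambda}{1+\lambda-r}\preceq Z_u\Big(1+\frac{v_i-\lambda}{1+\lambda-w}\Big).$$
With $\phi(w)=\theta/(1-(1-\theta)w)$, the last factor equals
$$\frac{v_i}\lambda\Big[\frac\lambda{v_i}+\Big(1-\frac\lambda{v_i}\Big)\phi(w)\Big].$$

Apply this to every $i>h+1$, which turns $u^0$ into the constant vector $\lambda$. Let $J$ be a sum of independent Bernoulli$(1-\lambda/v_i)$ variables over these $i$. We obtain
$$Z_\lambda(w)\preceq\Pi\lambda^{-h}\,Z_{u^0}(w)\,\mathbb E\,\phi(w)^J.\tag{C.3}$$

**Step 3 (Extracting coefficients).** Define the positive linear functional $\mathcal Lf=\sum_{m\le T}(1+\lambda)^m[w^m]f$. Then $\mathcal LZ_\lambda=\bar\nu(z)$. For $a\le T$,
$$\mathcal L(w^a\phi^j)=(1+\lambda)^a\theta^j\binom{T-a+j}j=(1+\lambda)^T\,\mathbb P\big(\mathrm{Bin}(T-a+j,\theta)=j\big),$$
and for $a>T$ the left side vanishes.

We use the standard fact that the largest atom of a binomial law with variance $V$ is within universal constants of $(1+V)^{-1/2}$. It implies that $\mathbb P(\mathrm{Bin}(m,\theta)=j)=O((j+1)^{-1/2})$, uniformly in $m$. Indeed, if $m\theta\ge j/2$, the variance is at least $j/6$. Otherwise, Chebyshev's inequality gives the bound $2/j$.

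Since $\lambda/v_i\le(h+1)/i$,
$$\mathbb EJ\ge\frac{(S-h)(S-h-1)}{2S}\ge\frac S{16}.$$
Consequently,
$$\mathbb E\frac1{J+1}=\int_0^1\mathbb Ex^J\,dx\le\int_0^1e^{-(1-x)\mathbb EJ}\,dx\le\frac{16}S,$$
and so $\mathbb E(J+1)^{-1/2}\le4/\sqrt S$. Applying $\mathcal L$ to (C.3) now gives
$$R_z\le O(S^{-1/2})\,\Pi\,\frac{(1+\lambda)^T}{\lambda^h}=O(S^{-1/2})\,\frac{\Pi\binom Th}{\mathbb P(\mathrm{Bin}(T,\theta)=h)} .$$

Because $(T+1)\theta=h+1$, the value $h$ is a mode of this binomial law. Its variance is at most $S$, so the denominator is at least a constant times $S^{-1/2}$. Finally, $\binom Th\le2\binom{T-1}h$. This proves $R_z\le\kappa C_{S,T}$.

**Step 4 (Extremal replay buffers).** Put $s_0=S-h\ge2$. Give weight $1$ to the path $(s_0,1,\dots,1)$. For $s_0<j\le S$, give weight $\varepsilon^{j-s_0}$ to the following chain: it starts at $1$, moves up one state with probability $\eta$, otherwise stays, and is absorbed at $j$. Its terminal probability and occupation at $j$ are
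$$\rho_j=\mathbb P(\mathrm{Bin}(T,\eta)\ge j-1),\qquad\nu_j=\sum_{t<T}\mathbb P(\mathrm{Bin}(t,\eta)\ge j-1)>0.$$

As $\varepsilon\to0$, both $\mu(s_0)$ and $\nu(s_0)$ tend to $1$. For $j>s_0$,
$$\nu(j)\sim\varepsilon^{j-s_0}\nu_j,\qquad F(j-1,j)\sim\varepsilon^{j-s_0}\rho_j,\qquad P(j,j)\to1.$$
Consider the pooled paths that start at $s_0$, move up at once, never descend, and end at $S$ at a time $t<T$. There are $\sum_{t=1}^{T-1}\binom{t-1}{h-1}=\binom{T-1}h$ of them. Each has probability asymptotic to
$$\prod_{j>s_0}\frac{F(j-1,j)}{\nu(j-1)}\sim\nu(S)\prod_{j>s_0}\frac{\rho_j}{\nu_j}.$$
Now let $\eta\to0$. Then $\rho_j/\nu_j\to\binom T{j-1}/\binom Tj=v_j$. Thus $\sup R_S\ge\binom{T-1}h\Pi=C_{S,T}$.

**Step 5 (The unbounded cases).** In both examples below, add every constant path with weight $\varepsilon$, and let $\varepsilon\to0$.

For general policies, give weight $1$ to $(1,\dots,1,2)$. Then $\nu(2)\to0$, while $\bar\nu(2)\ge\mu(1)P(1,2)\to1/T$.

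For replay buffers with $T<S$, give weight $1$ to each of $(1,2,\dots,T+1)$ and $(T,\dots,T)$. Then $\nu(T+1)\to0$, while
$$\bar\nu(T+1)\ge\mu(T)P(T,T+1)\to\frac1{2(T+1)}.\qquad∎$$

### C.3 Proof of Theorem 3

Let $\Omega=T^{-1}\sum_y\min\{\nu(y),\bar\nu(y)\}$ be the overlap.

**Step 1 (Discounting).** Put $\beta=T/(T+1)$, $u(y)=\mathbb E_y\beta^\zeta$ and $m=T^{-1}\sum_y\nu(y)u(y)$. The total mass $s_t$ of $\mu(P^-)^t$ is nonincreasing in $t$. By Lemma 2,
$$Tm=\sum_{t\ge0}\beta^{t+1}s_t\le\sum_{t<T}s_t+Ts_T\le2\sum_{t<T}s_t=2\sum_y\nu(y)\,\mathbb P_y(\zeta\le T)\le2T\Omega .$$

**Step 2 (An energy bound).** The first-step equation for $u$ is
$$(1+1/T)\,\nu(y)u(y)=\mu(y)+\sum_xF^-(x,y)u(x).$$
Multiply it by $1-u(y)$ and sum over $y$. With $u_t=u(X_t)$ and $u_{-1}=1$, this gives
$$\mathbb E\sum_{t<T}(1-u_t)(u_{t-1}-u_t)=\frac1T\,\mathbb E\sum_{t<T}u_t(1-u_t)\le m .$$
Let $D=\sum_{t<T}(u_t-u_{t-1})^2$. The sum on the left equals $\frac12(1-u_{T-1})^2+\frac12D$. Hence $\mathbb ED\le2m$.

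**Step 3 (A pathwise inequality).** Put $\bar u=T^{-1}\sum_{t<T}u_t$, so that $\mathbb E\bar u=m$. We claim that $D+\bar u\ge1/(4L)$ on every path. This is clear if $u_t>1/2$ for all $t<T$. Otherwise, let $j$ be the first time with $u_j\le1/2$.

The sequence sets at most $S$ new strict minima, and the drops at those times total at least $1/2$. The Cauchy–Schwarz inequality gives $D\ge1/(4S)$.

It also gives $D\ge1/(4(j+1))$, which is at least $1/(4\sqrt T)$ if $j+1\le\sqrt T$. If instead $j+1>\sqrt T$, then $j\ge1$, so $j>\sqrt T/2$ and $\bar u\ge j/(2T)\ge1/(4\sqrt T)$. This proves the claim.

Taking expectations gives $3m\ge1/(4L)$. By Step 1, $\Omega\ge1/(24L)$.

**Step 4 (Extremal example).** Put $\ell=\min\{S-1,\lfloor\sqrt T\rfloor\}$. Then $\ell\ge L/2$ and $2\ell\le T$. On the states $0,\dots,\ell$, take the single path
$$(1,2,\dots,\ell-1,\underbrace{\ell,\dots,\ell}_{T-2\ell+1},\ell-1,\dots,1,0,0).$$
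On $\{1,\dots,\ell-1\}$ the pooled chain is a simple random walk, and $0$ is absorbing. The chain reaches $\ell$ with probability $1/\ell$, so $\bar\nu(\ell)\le T/\ell$. The other states have total $\nu$-mass $2\ell-1$. Thus
$$\Omega\le\frac{2\ell-1}T+\frac1\ell<\frac3\ell\le\frac6L .$$
Any unused states can be added through constant paths of small weight. ∎

## Appendix D. Proofs of Propositions

### D.1 Proof of Proposition 1

The vector with entries $N^{(a)}_{s,y}-N^{(a)}_sM^{(a)}_{s,y}$ is a martingale with bounded increments. Its predictable covariance is block diagonal, with blocks $N_s^{(a)}(\operatorname{diag}(m)-mm^\top)$ for $m=M^{(a)}_{s,\cdot}$. Since $N_s^{(a)}/n\to p_s^{(a)}>0$, the martingale central limit theorem and Slutsky's lemma give the first limit.

By (A.1), $\hat M$, $\hat\pi_b$ and the empirical start law converge almost surely to $M$, $\bar\pi$ and $\mu$. Fix a data sequence for which this holds. The bootstrap episodes are then independent and have fixed length.

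The mean of $N_s^{*(a)}/n$ is a polynomial in the three empirical quantities, so it tends to $\bar p_s^{(a)}$. Its variance is $O(1/K)$. The limit is positive, because every path of positive probability under $X$ also has positive probability under $(\mu,P)$.

The vector with entries $N^{*(a)}_{s,y}-N_s^{*(a)}\hat M^{(a)}_{s,y}$ is a sum of $K$ independent, centered, uniformly bounded vectors. By orthogonality of martingale increments, its covariance is block diagonal, with blocks $\mathbb E^*N_s^{*(a)}\,(\operatorname{diag}(\hat m)-\hat m\hat m^\top)$. The Lindeberg theorem and Slutsky's lemma give the limit $\mathcal N(0,\Lambda(\bar p))$.

Now consider the time-indexed policy, defined arbitrarily at unobserved pairs $(t,s)$. It converges to $q_t(s,a)/\sum_{a'}q_t(s,a')$ wherever the denominator is positive. By (A.1) and induction on $t$, the bootstrap law of $(X_t^*,A_t^*)$, averaged over episodes, tends to $q_t$. The preceding argument then applies with $p$ in place of $\bar p$. ∎

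### D.2 Proof of Proposition 2

The OPE targets are rational functions of the kernel with no pole at $M$. When the optimal actions are unique, the optimal policy is locally constant, so the OPR targets are also differentiable (Su, Banerjee and Klabjan, 2026, Appendix D.2).

By Proposition 1 and the delta method, $\sqrt n(\hat\psi-\psi)$ has limit $\mathcal N(0,\sigma^2)$, and $\sqrt n(\hat\psi^*-\hat\psi)$ has conditional limit $\mathcal N(0,\bar\sigma^2)$. Both intervals therefore have endpoints
$$\hat\psi\pm z_{1-\alpha/2}\,\bar\sigma/\sqrt n+o_{\mathbb P}(n^{-1/2}).$$
This gives the coverage formula.

The ratio $\sigma^2/\bar\sigma^2$ is a weighted harmonic mean of the $R_s$, so it lies between their extremes. Conversely, take the experiments of Lemma 1, the reward $\mathbf 1\{s=z\}$, and the target policy that plays $a=s$. Only the rows at $z$ contribute to the variance. With the other rows fixed and discount factor $\gamma$,
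$$V_\pi(z)=\frac1{1-\gamma M^{(z)}_{z,z}},\qquad0<M^{(z)}_{z,z}<1 .$$
Hence $\sigma>0$ and $\sigma^2/\bar\sigma^2=R_z$. Letting $\delta\to0$ shows that every attainable distortion is a limit of such ratios. ∎
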